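\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{assumptions}[theo]{Assumptions}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\cond}{\overset{d}{\to}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\VV}{\widehat{\mathcal{V}}_n}
\newcommand{\Cspace}{C([0,1])}
\newcommand{\norm}[1]{\lVert #1\rVert_{\infty}}
\newcommand{\opnorm}[1]{\lVert #1\rVert_{*}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
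\title{A short proof of the selfnormalized limit theorem for relevant changes in the supremum norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{bastian} showed that a bias-corrected soft maximum yields an asymptotically exact selfnormalized test for relevant changes, measured in the supremum norm, in a functional time series. We give a short and complete proof of this theorem. Once misclassified means are counted as noise, the statistic is an exact function of the estimated split and of one partial-sum process, so that no comparison with an oracle statistic is required. A single integral identity then controls both the bias and the projected variance, for isolated extrema and for plateaus. The proof uses no second derivative of the soft maximum, no weak-$*$ compactness and no termwise Laplace expansion. It includes the case of no change, where an example shows that the limiting Brownian motion must be understood to be nonzero.
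\end{abstract}

\section{Introduction}

Selfnormalization removes the long-run variance from a limit theorem by dividing by a random quantity that carries the same unknown scale. See \citet{shao} for the general method and \citet{shaozhang} for change point problems. For functional data, \citet{dkv} use it to test whether the $L^2$ norm of a change exceeds a given threshold. The same question for the supremum norm is treated by \citet{dka} with a bootstrap. This norm is only directionally differentiable (see \citealp{carcamo}), and in general the limit of the plug-in estimator has no single scale that could be divided out.

\citet{bastian} overcomes this obstacle. Let $d\in\Cspace$ be the difference of the mean functions before and after a break, let $M=\norm{d}$, and for $\Delta>0$ consider
\begin{equation}\label{eq:hyp}
H_0(\Delta):M\le\Delta\qquad\text{versus}\qquad H_1(\Delta):M>\Delta .
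\end{equation}
Bastian replaces the norm by the soft maximum
\[
\Psi_\beta(f)=\frac1\beta\log\int_0^1\{e^{\beta f(t)}+e^{-\beta f(t)}\}\,dt,
\]
builds a selfnormalizer from its derivative, and cancels the smoothing bias by combining three values of $\beta$, following \citet{schucany}. The main result, Theorem~2.7 of that paper, says that the resulting statistic has a pivotal limit and gives a consistent test of exact asymptotic level.

The original proof is the only one we know of. Its probabilistic half bounds the second derivative of $\Psi_\beta$, compares the statistic term by term with an oracle version that knows the break, and treats the oracle by a Banach--Alaoglu subsequence argument (Lemmas~4.3--4.5 there). Its analytic half consists of a second-order Laplace expansion for isolated extrema, a separate expansion for plateaus (Theorems~2.4 and~2.5), and a limit formula for the derivative in each case. The remainder estimate in the Laplace expansion and the case $M=0$ are given in outline, and the limit formulas are stated without proof.

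The aim of this note is a proof that needs less. The statistic and the theorem are Bastian's, and our tools are classical. Evaluating a Laplace integral through sublevel sets goes back at least to \citet{fulks}; see \citet{kirwin}, who combines it with series inversion, and recently \citet{ievlev}. The limits of the associated Gibbs measures were studied by \citet{hwang}. Closest to our argument is Remark~2.6 of \citet{bastian}, which observes that the volume of the sublevel sets governs both geometries. For isolated extrema that remark obtains an error $o(\beta^{-1})$, which is not small enough for the theorem. The density ratio bound in Lemma~\ref{lem:stable} is familiar from the exponential mechanism of \citet{mcsherry}, and for $M=0$ we carry out the plan indicated by Bastian.

The simplifications are the following.
\begin{enumerate}[label=(\roman*)]
\item We declare the estimated split to be the true one and put the discrepancy into the errors. This moves their partial-sum process by at most $M|\widehat k_n-k_0|/\sqrt n$, and this one inequality replaces the oracle comparison.
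\item A standardized linear projection of a Brownian motion is a standard Brownian motion. The leading term of the statistic therefore has the pivotal law for every $n$, and no subsequences have to be extracted.
\item At a nondegenerate extremum the cubic Taylor term shifts both ends of a sublevel interval by the same leading amount, and so drops out of its length. With this observation one integral identity gives the bias and the limit of the derivative in both geometries.
\end{enumerate}

\section{Methodology}

We observe $X_1,\dots,X_n\in\Cspace$, where
\[
X_i=\mu_1+\epsilon_i\quad(i\le k_0),\qquad X_i=\mu_2+\epsilon_i\quad(i>k_0).
\]
The errors are centered, $k_0=\lfloor n\tau_0\rfloor$ with $\tau_0\in(0,1)$, and $d=\mu_1-\mu_2\in\Cspace$. Put $S_{a,b}=\sum_{i=a}^bX_i$, and let $\widehat U_n$ be the linear interpolation of the CUSUM values $\widehat U_n(k/n)=n^{-1}(S_{1,k}-\frac knS_{1,n})$. The break and the contrast are estimated by
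\[
\widehat\tau_n\in\operatorname*{arg\,max}_{r\in[1/n,1-1/n]}\norm{\widehat U_n(r)},\qquad
\widehat k_n=\lfloor n\widehat\tau_n\rfloor,\qquad
\widehat d_n=\frac{S_{1,\widehat k_n}}{\widehat k_n}-\frac{S_{\widehat k_n+1,n}}{n-\widehat k_n}.
\]
Differentiation under the integral sign gives, for $f,h\in\Cspace$,
\begin{equation}\label{eq:der}
D\Psi_{\beta,f}(h):=\frac{\partial}{\partial x}\Psi_\beta(f+xh)\Big|_{x=0}
=\frac{\int_0^1h\,(e^{\beta f}-e^{-\beta f})\,dt}{\int_0^1(e^{\beta f}+e^{-\beta f})\,dt}.
\end{equation}
Fix finitely many weights $a_i\in\R$ and levels $c_i>0$, and write
\[
\LL_\beta=\sum_ia_i\Psi_{c_i\beta},\qquad
D\LL_{\beta,f}=\sum_ia_iD\Psi_{c_i\beta,f},\qquad A=\sum_i|a_i|.
\]
From the bridges
\[
B_k^L=S_{1,k}-\frac{k}{\widehat k_n}S_{1,\widehat k_n},\qquad
B_k^R=S_{k,n}-\frac{n-k+1}{n-\widehat k_n}S_{\widehat k_n+1,n}
\]
and a deterministic sequence $\beta_n>0$ we form the selfnormalizer and the statistic
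\begin{align*}
\VV&=\frac{1}{\widehat k_n(n-\widehat k_n)}\Bigg[\sum_{k=1}^{\widehat k_n}\{D\LL_{\beta_n,\widehat d_n}(B_k^L)\}^2
+\sum_{k=\widehat k_n+1}^{n}\{D\LL_{\beta_n,\widehat d_n}(B_k^R)\}^2\Bigg],\\
T_n(x)&=\frac{\sqrt n\{\LL_{\beta_n}(\widehat d_n)-x\}}{\VV^{1/2}} .
\end{align*}
If $\VV=0$, the ratio is $+\infty$, $0$ or $-\infty$ according to the sign of its numerator. We work under the conditions of \citet{bastian}.

\begin{assumptions}\label{ass}\leavevmode
\begin{enumerate}[label=\textnormal{(A\arabic*)},leftmargin=3.2em]
\item Let $\UU_n$ be the linear interpolation of $\UU_n(k/n)=n^{-1/2}\sum_{i\le k}\epsilon_i$. Then $\UU_n\cond\BB$ in $C([0,1];\Cspace)$ for a centered $\Cspace$-valued Brownian motion $\BB$ with continuous paths. In particular $\E\norm{\BB(1)}^2<\infty$.
\item If $M>0$, then $|\widehat k_n-k_0|=o_p(\sqrt n)$.
\item $\beta_n\to\infty$ and $\beta_n=o(\sqrt n)$.
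\item If $M>0$, then $\sigma_n^2=\E[\{D\Psi_{\beta_n,d}(\BB(1))\}^2]$ satisfies $\liminf_n\sigma_n^2>0$.
\end{enumerate}
\end{assumptions}

We do not count the zero process as a Brownian motion. For $M>0$ it is already ruled out by (A4). For $M=0$ the convention is left implicit by \citet{bastian}, and Appendix~\ref{sec:example} shows that the theorem is false without it.

To describe the limit, let $Z\sim N(0,1)$ and two standard Brownian bridges $\BB_1^0,\BB_2^0$ be independent. For $\tau\in[0,1]$ put
\[
H_\tau=\Big\{\tau^2\int_0^1\BB_1^0(u)^2du+(1-\tau)^2\int_0^1\BB_2^0(u)^2du\Big\}^{1/2},\qquad
\mathcal T_\tau=\frac Z{H_\tau},
\]
and for $\alpha_0\in(0,1)$ let $q_{1-\alpha_0}(\tau)$ be the $(1-\alpha_0)$-quantile of $\mathcal T_\tau$. The first result holds for arbitrary weights and makes no assumption on the shape of $d$.

\begin{theo}[Limit with population centering]\label{theo:pop}
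Let $M>0$ and assume \textnormal{(A1)--(A3)}. Suppose that $v_n=(\E[\{D\LL_{\beta_n,d}(\BB(1))\}^2])^{1/2}$ satisfies $\liminf_nv_n>0$. Then
\[
\frac{\sqrt{\tau_0(1-\tau_0)}}{v_n}
\Big(\sqrt n\{\LL_{\beta_n}(\widehat d_n)-\LL_{\beta_n}(d)\},\ \VV^{1/2}\Big)\cond(Z,H_{\tau_0}).
\]
Hence $\Pr(\VV>0)\to1$ and $T_n(\LL_{\beta_n}(d))\cond\mathcal T_{\tau_0}$.
\end{theo}

The choice $\LL_\beta=\Psi_\beta$ gives Theorem~2.2 of \citet{bastian}. To test \eqref{eq:hyp} we still have to replace $\LL_{\beta_n}(d)$ by $M$ and to deduce the condition on $v_n$ from (A4).

\subsection{One bias expansion for isolated and flat extrema}

Let $M>0$. Writing $|\cdot|$ also for Lebesgue measure, define
\[
g=M-|d|,\qquad \mathcal E_u=\{t\in[0,1]:g(t)\le u\},\qquad u\ge0,
\]
so that $\mathcal E_0$ is the extremal set of $d$. The two geometries are as follows.
\begin{enumerate}[label=\textnormal{(G\arabic*)},leftmargin=3.2em]
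\item $d\in C^4([0,1])$, the set $\mathcal E_0=\{t_1,\dots,t_m\}\subset(0,1)$ is finite, and $\lambda_j=-s_jd''(t_j)>0$ for all $j$, where $s_j=\sgn d(t_j)$. In this case put $(\kappa,\rho)=(1/2,1)$.
\item $|\mathcal E_0|>0$ and $|\mathcal E_u|=|\mathcal E_0|+Ku^\alpha+o(u^\alpha)$ as $u\downarrow0$, for some $K,\alpha>0$. In this case put $(\kappa,\rho)=(0,\alpha)$.
\end{enumerate}

\begin{theo}[Bias and derivative of the soft maximum]\label{theo:bias}
Let $M>0$ and assume \textnormal{(G1)} or \textnormal{(G2)}. There is a constant $b\in\R$ such that, as $\beta\to\infty$,
\[
\Psi_\beta(d)=M+\frac{b-\kappa\log\beta}{\beta}+O(\beta^{-1-\rho}).
\]
Moreover, $\ell(h)=\lim_{\beta\to\infty}D\Psi_{\beta,d}(h)$ exists for every $h\in\Cspace$.
\end{theo}

\citet{bastian} also computes the coefficient of $\beta^{-1-\rho}$. Its value plays no role in what follows.

\subsection{Correcting the bias}

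The middle term of the expansion disappears from $\LL_\beta(d)$, and the first is preserved, if
\begin{equation}\label{eq:weights}
\sum_ia_i=1,\qquad\sum_i\frac{a_i}{c_i}=0,\qquad\sum_i\frac{a_i\log c_i}{c_i}=0 .
\end{equation}
The statistic $T^{SN}_{n,2}$ of \citet{bastian} is $T_n$ for one particular three-term solution of \eqref{eq:weights}. The next statement is therefore Theorem~2.7 of that paper, for any solution.

\begin{theo}[Limit with bias correction]\label{theo:main}
Let Assumptions~\ref{ass} and \eqref{eq:weights} hold. If $M>0$, assume in addition one of
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item \textnormal{(G1)} and $\sqrt n\,\beta_n^{-2}\to0$;
\item \textnormal{(G2)} and $\sqrt n\,\beta_n^{-(1+\alpha)}\to0$.
\end{enumerate}
In both cases $T_n(M)\cond\mathcal T_{\tau_0}$. Furthermore, for every $\Delta>0$,
\[
\lim_{n\to\infty}\Pr\big(T_n(\Delta)>q_{1-\alpha_0}(\widehat\tau_n)\big)=
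\begin{cases}0,&0\le M<\Delta,\\ \alpha_0,&M=\Delta,\\ 1,&M>\Delta.\end{cases}
\]
\end{theo}

\begin{rem}[Other geometries]
The shape of $d$ enters the proof only through Lemma~\ref{lem:level}. The theorem thus holds whenever the conclusion of that lemma is true for some $\kappa\ge0$ and $\rho>0$ with $\sqrt n\,\beta_n^{-1-\rho}\to0$. Examples are constant contrasts ($\kappa=0$) and tent-shaped ones ($\kappa=1$), for which $\rho$ is arbitrary.
\end{rem}

\section{Appendix}

Besides the portmanteau, continuous mapping and Slutsky theorems we use Skorokhod's representation theorem \citep[Theorem~6.7]{billingsley}: if random elements of a separable metric space converge in distribution, then they and their limit have copies on a common probability space that converge at every sample point. We write $\opnorm{\cdot}$ for the norm of a linear functional on $\Cspace$, and $\norm y=\sup_r\norm{y(r)}$ for a path $y\in C([0,1];\Cspace)$.

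\subsection{Proof of Theorem~\ref{theo:pop}}

\begin{lemma}[Stability of the derivative]\label{lem:stable}
For all $\beta>0$ and $f\in\Cspace$,
\[
\opnorm{D\LL_{\beta,f}}\le A,\qquad
\opnorm{D\LL_{\beta,f}-D\LL_{\beta,d}}\le\sum_i|a_i|\big(e^{2c_i\beta\norm{f-d}}-1\big).
\]
\end{lemma}

\begin{proof}
It suffices to treat $\LL_\beta=\Psi_\beta$. Let $p_f^\pm=e^{\pm\beta f}/\int(e^{\beta f}+e^{-\beta f})$. Then $D\Psi_{\beta,f}(h)=\int h(p_f^+-p_f^-)$ and $\int(p_f^++p_f^-)=1$, which gives the first bound. Passing from $d$ to $f$ multiplies the numerator and the denominator of $p_d^\pm$ by factors between $e^{-\beta\norm{f-d}}$ and $e^{\beta\norm{f-d}}$. Hence $|p_f^\pm-p_d^\pm|\le(e^{2\beta\norm{f-d}}-1)p_d^\pm$, and integration gives the second bound.
\end{proof}

For a continuous path $y$ and $\theta\in(0,1)$ define
\begin{align*}
J(y,\theta)&=\frac{y(\theta)}\theta-\frac{y(1)-y(\theta)}{1-\theta},\\
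R(y,\theta)(r)&=y(r)-\frac{\min(r,\theta)}{\theta}\,y(\theta)-\frac{(r-\theta)_+}{1-\theta}\{y(1)-y(\theta)\},\qquad r\in[0,1].
\end{align*}
If $y(0)=0$, then $R(y,\theta)$ is $y$ minus its linear interpolation at $0,\theta,1$. Both maps are linear in $y$ and jointly continuous in $(y,\theta)$ for the supremum norms.

\begin{lemma}[Exact representation]\label{lem:exact}
Put $\theta_n=\widehat k_n/n$. There is a process $\YY_n$ in $C([0,1];\Cspace)$ with $\norm{\YY_n-\UU_n}\le M|\widehat k_n-k_0|/\sqrt n$ such that, for $J_n=J(\YY_n,\theta_n)$ and $R_n=R(\YY_n,\theta_n)$,
\begin{equation}\label{eq:exact}
\widehat d_n=d+\frac{J_n}{\sqrt n},\qquad
\theta_n(1-\theta_n)\VV=\int_0^1\Big\{D\LL_{\beta_n,\widehat d_n}\big(R_n(\lceil nr\rceil/n)\big)\Big\}^2dr .
\end{equation}
\end{lemma}

\begin{proof}
Set $\epsilon_i^*=X_i-\mu_1$ for $i\le\widehat k_n$ and $\epsilon_i^*=X_i-\mu_2$ for $i>\widehat k_n$. Let $\YY_n$ be the linear interpolation of $\YY_n(k/n)=n^{-1/2}\sum_{i\le k}\epsilon_i^*$. The difference $\epsilon_i^*-\epsilon_i$ equals $\pm d$ for $|\widehat k_n-k_0|$ indices and vanishes for the others, which proves the inequality.

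Now substitute $X_i=\mu_1+\epsilon_i^*$ to the left of the estimated split and $X_i=\mu_2+\epsilon_i^*$ to the right. The means contribute $d$ to $\widehat d_n$, which is the first identity. They cancel in the bridges, leaving
\[
B_k^L=\sqrt n\,R_n\Big(\frac kn\Big)\quad(k\le\widehat k_n),\qquad
B_k^R=-\sqrt n\,R_n\Big(\frac{k-1}n\Big)\quad(k>\widehat k_n).
\]
As $R_n(\theta_n)=R_n(1)=0$, the bracket in the definition of $\VV$ equals $n\sum_{k=1}^n\{D\LL_{\beta_n,\widehat d_n}(R_n(k/n))\}^2$. This is the second identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:pop}]
By (A1), (A2) and Lemma~\ref{lem:exact} we have $(\YY_n,\theta_n)\cond(\BB,\tau_0)$. By \eqref{eq:exact}, $\widehat d_n$ and $\VV$ are functions of $(\YY_n,\theta_n)$. Skorokhod's theorem therefore lets us assume that $(\YY_n,\theta_n)\to(\BB,\tau_0)$ at every sample point.

Fix a sample point and write $\ell_n=D\LL_{\beta_n,d}$. Then $J_n\to J(\BB,\tau_0)$, and $R_n(\lceil nr\rceil/n)\to R(\BB,\tau_0)(r)$ uniformly in $r$. By (A3), $\beta_n\norm{\widehat d_n-d}\to0$. Lemma~\ref{lem:stable} gives $\opnorm{\ell_n}\le A$ and $\opnorm{D\LL_{\beta_n,f}-\ell_n}\to0$, uniformly over $f$ in the segment from $d$ to $\widehat d_n$. By \eqref{eq:exact} and the mean value theorem, for some $f_n$ in this segment,
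\begin{equation}\label{eq:lin}
\begin{split}
\sqrt n\{\LL_{\beta_n}(\widehat d_n)-\LL_{\beta_n}(d)\}&=D\LL_{\beta_n,f_n}(J_n)=\ell_n\big(J(\BB,\tau_0)\big)+o(1),\\
\tau_0(1-\tau_0)\VV&=\int_0^1\big\{\ell_n\big(R(\BB,\tau_0)(r)\big)\big\}^2dr+o(1).
\end{split}
\end{equation}

Since $\ell_n$ is a deterministic continuous linear functional, $W_n=\ell_n(\BB(\cdot))/v_n$ is a standard real Brownian motion for each large $n$. By \eqref{eq:lin}, linearity and $\liminf_nv_n>0$, the vector in the theorem differs by $o(1)$ from
\begin{equation}\label{eq:pivot}
\bigg(\sqrt{\tau_0(1-\tau_0)}\,J(W_n,\tau_0),\ \Big\{\int_0^1R(W_n,\tau_0)(r)^2dr\Big\}^{1/2}\bigg).
\end{equation}
Here $J(W_n,\tau_0)$ is centered normal with variance $1/\tau_0+1/(1-\tau_0)$. The path $R(W_n,\tau_0)$ consists of Brownian bridges over $[0,\tau_0]$ and $[\tau_0,1]$, which are independent of each other and of $(W_n(\tau_0),W_n(1))$. By Brownian scaling, \eqref{eq:pivot} has exactly the law of $(Z,H_{\tau_0})$. This proves the joint convergence, and the other two claims follow because $H_{\tau_0}>0$ almost surely.
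\end{proof}

\subsection{Proof of Theorem~\ref{theo:bias}}

For a bounded measurable function $\varphi$ and $u>0$ put
\[
G_\varphi(u)=u^{-\kappa}\int_{\mathcal E_u}\varphi(t)\,dt .
\]

\begin{lemma}[Sublevel sets]\label{lem:level}
Assume \textnormal{(G1)} or \textnormal{(G2)}. As $u\downarrow0$, we have $G_1(u)=C_0+O(u^\rho)$ for some $C_0>0$, and $G_{h\sgn d}(u)$ has a finite limit $\Lambda(h)$ for every $h\in\Cspace$.
\end{lemma}

\begin{proof}
Under (G2) the first claim holds by assumption, with $C_0=|\mathcal E_0|$. The second holds because $\mathcal E_u$ decreases to $\mathcal E_0$.

Assume (G1). On small disjoint neighborhoods of the points $t_j$ we have $g=M-s_jd$ and $g''>0$, with $g(t_j)=g'(t_j)=0$. Outside them $g$ is bounded away from zero. For small $u$, the set $\mathcal E_u$ is thus a union of $m$ disjoint intervals, which shrink to the points $t_j$ and at whose ends $g=u$.

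Fix $j$, write the $j$th interval as $[t_j+x_-,t_j+x_+]$ with $x_-<0<x_+$, and put $z=\sqrt{2u/\lambda_j}$. Since $d\in C^4$, there is a constant $\gamma$ with
\[
g(t_j+x)=\tfrac12\lambda_jx^2\{1+2\gamma x+O(x^2)\}.
\]
Taking square roots in $g(t_j+x_\pm)=u$ yields
\[
x_\pm=\pm z\{1-\gamma x_\pm+O(x_\pm^2)\}.
\]
This shows first that $x_\pm=O(z)$, then that $x_\pm=\pm z+O(z^2)$, and finally that
\[
x_\pm=\pm z-\gamma z^2+O(z^3).
\]
The quadratic term is the same at both ends, so the interval has length $2z+O(z^3)=\sqrt{8u/\lambda_j}+O(u^{3/2})$. Summing over $j$ and using the continuity of $h$ proves both claims, with $C_0=\sum_j\sqrt{8/\lambda_j}$ and $\Lambda(h)=\sum_j\sqrt{8/\lambda_j}\,s_jh(t_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:bias}]
We have $e^{-\beta g(t)}=\int_0^\infty e^{-w}1\{t\in\mathcal E_{w/\beta}\}\,dw$, so by Fubini's theorem
\begin{equation}\label{eq:layer}
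\beta^\kappa\int_0^1\varphi\,e^{-\beta g}\,dt=\int_0^\infty w^\kappa e^{-w}\,G_\varphi(w/\beta)\,dw .
\end{equation}
By Lemma~\ref{lem:level} and $|\mathcal E_u|\le1$, the function $G_1$ is bounded on $(0,\infty)$. Consequently every $G_\varphi$ is bounded, and $|G_1(u)-C_0|\le Cu^\rho$ holds for all $u>0$ with a suitable constant $C$. Moreover, as $e^{-\beta|d|}\le1$, uniformly on $[0,1]$
\[
e^{\beta d}+e^{-\beta d}=e^{\beta M}e^{-\beta g}+O(1),\qquad
e^{\beta d}-e^{-\beta d}=e^{\beta M}e^{-\beta g}\sgn d+O(1).
\]
Apply \eqref{eq:layer} with $\varphi=1$, and then with $\varphi=h\sgn d$ and dominated convergence. Since $M>0$, we obtain
\begin{align*}
\beta^\kappa e^{-\beta M}\int_0^1(e^{\beta d}+e^{-\beta d})\,dt&=\Gamma(1+\kappa)C_0+O(\beta^{-\rho}),\\
\beta^\kappa e^{-\beta M}\int_0^1h\,(e^{\beta d}-e^{-\beta d})\,dt&=\Gamma(1+\kappa)\Lambda(h)+o(1).
\end{align*}
The logarithm of the first line, divided by $\beta$, is the asserted expansion with $b=\log\{\Gamma(1+\kappa)C_0\}$. By \eqref{eq:der}, the quotient of the two lines gives $D\Psi_{\beta,d}(h)\to\Lambda(h)/C_0$.
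\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}}

\begin{proof}
Write $N_n=\sqrt n\{\LL_{\beta_n}(\widehat d_n)-M\}$.

\medskip\noindent\emph{The case $M>0$.}
Theorem~\ref{theo:bias}, \eqref{eq:weights} and the rate condition give
\[
\LL_{\beta_n}(d)-M=O(\beta_n^{-1-\rho})=o(n^{-1/2}).
\]
Since $\sum_ia_i=1$, both $D\LL_{\beta_n,d}(h)$ and $D\Psi_{\beta_n,d}(h)$ tend to $\ell(h)$, and both are at most $A\norm h$ in absolute value. By dominated convergence $v_n$ and $\sigma_n$ have a common finite limit $\sigma$, which is positive by (A4). Theorem~\ref{theo:pop} now yields
\[
(N_n,\VV^{1/2})\cond\frac{\sigma}{\sqrt{\tau_0(1-\tau_0)}}\,(Z,H_{\tau_0}).
\]
Thus $T_n(M)\cond\mathcal T_{\tau_0}$, and
\begin{equation}\label{eq:tight}
N_n=O_p(1),\qquad\VV=O_p(1).
\end{equation}

\medskip\noindent\emph{The case $M=0$.}
We show that \eqref{eq:tight} remains true. Here $\YY_n=\UU_n$ and $\LL_\beta(0)=\beta^{-1}\log2\sum_ia_i/c_i=0$. Lemmas~\ref{lem:stable} and~\ref{lem:exact} give
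\[
|N_n|\le A\norm{J_n}\le\frac{2A\norm{\UU_n}}{\theta_n(1-\theta_n)},\qquad
\VV\le\frac{4A^2\norm{\UU_n}^2}{\theta_n(1-\theta_n)} .
\]
As $\norm{\UU_n}=O_p(1)$ and $|\theta_n-\widehat\tau_n|\le1/n$, it suffices to keep $\widehat\tau_n$ away from $0$ and $1$ in probability. Write $y^\circ(r)=y(r)-ry(1)$ and $I_\delta=[0,\delta]\cup[1-\delta,1]$. Since $\sqrt n\,\widehat U_n=\UU_n^\circ$, the definition of $\widehat\tau_n$ implies $\norm{\UU_n^\circ(\widehat\tau_n)}\ge\norm{\UU_n^\circ(1/2)}$. By the portmanteau theorem for closed sets,
\[
\limsup_n\Pr(\widehat\tau_n\in I_\delta)\le
\Pr\Big(\max_{r\in I_\delta}\norm{\BB^\circ(r)}\ge\norm{\BB^\circ(1/2)}\Big).
\]
As $\delta\downarrow0$, the right side decreases to $\Pr(\BB^\circ(1/2)=0)$. This probability is zero: $\BB^\circ(1/2)$ has the law of $\BB(1)/2$, and because $\BB$ is not the zero process, $\BB(1)(t)$ is normal with positive variance for some $t$.

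\medskip\noindent\emph{Rejection probabilities.}
With $\Phi$ the standard normal distribution function, $\Pr(\mathcal T_\tau\le x)=\E\,\Phi(xH_\tau)$. This is continuous in $(x,\tau)\in\R\times[0,1]$ and strictly increasing in $x$. Hence $q_{1-\alpha_0}$ is continuous, and so bounded, on $[0,1]$. If $M\neq\Delta$, then by \eqref{eq:tight}
\[
T_n(\Delta)=\frac{N_n+\sqrt n(M-\Delta)}{\VV^{1/2}}
\]
tends in probability to $+\infty$ for $M>\Delta$ and to $-\infty$ for $M<\Delta$. This gives the limits $1$ and $0$. If $M=\Delta$, then $\widehat\tau_n\to\tau_0$ in probability by (A2), so
\[
T_n(\Delta)-q_{1-\alpha_0}(\widehat\tau_n)\cond\mathcal T_{\tau_0}-q_{1-\alpha_0}(\tau_0).
\]
The limit has a continuous law and is positive with probability $\alpha_0$.
\end{proof}

\subsection{Why the Brownian motion must be nonzero}\label{sec:example}

This example is not used in the proofs. Let $\xi_0,\xi_1,\dots$ be independent uniform signs, let $\mu_1=\mu_2=0$, and let $\epsilon_i$ be the constant function $\Delta(\xi_i-\xi_{i-1})$. Then $\UU_n\to0$ uniformly, and (A2) and (A4) are vacuous. Take any $\beta_n$ satisfying (A3) and any weights satisfying \eqref{eq:weights}.

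For $n\ge3$ the event $\{\xi_0=-1,\ \xi_1=\xi_{n-1}=\xi_n=1\}$ has probability $1/16$. On this event $n\norm{\widehat U_n(k/n)}$ equals $2\Delta(1-k/n)$ if $\xi_k=1$ and $2\Delta k/n$ if $\xi_k=-1$, and the latter requires $k\le n-2$. The unique maximizer is therefore $\widehat\tau_n=1/n$. It follows that $\widehat d_n\equiv2\Delta$ and that all bridges are bounded by $2\Delta$, so $\VV\le4A^2\Delta^2$. Also $\LL_{\beta_n}(\widehat d_n)\to2\Delta$, because $\Psi_\beta(2\Delta)=2\Delta+\beta^{-1}\log(1+e^{-4\beta\Delta})$. On the event we thus have $T_n(\Delta)\ge\sqrt n/(4A)$ for all large $n$. The test then rejects with probability at least $1/16$, although $M=0<\Delta$.

\begin{thebibliography}{99}

\bibitem[Bastian(2026)]{bastian}
Bastian, P. (2026). Selfnormalization for relevant inference with supremum-type statistics. arXiv:2607.27818.

\bibitem[Billingsley(1999)]{billingsley}
Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd edition. Wiley, New York.

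\bibitem[C\'arcamo et~al.(2020)]{carcamo}
C\'arcamo, J., Cuevas, A., and Rodr\'iguez, L.-A. (2020). Directional differentiability for supremum-type functionals: statistical applications. \emph{Bernoulli}, 26:2143--2175.

\bibitem[Dette et~al.(2020a)]{dka}
Dette, H., Kokot, K., and Aue, A. (2020a). Functional data analysis in the Banach space of continuous functions. \emph{Annals of Statistics}, 48:1168--1192.

\bibitem[Dette et~al.(2020b)]{dkv}
Dette, H., Kokot, K., and Volgushev, S. (2020b). Testing relevant hypotheses in functional time series via self-normalization. \emph{Journal of the Royal Statistical Society, Series B}, 82:629--660.

\bibitem[Fulks and Sather(1961)]{fulks}
Fulks, W. and Sather, J.~O. (1961). Asymptotics II: Laplace's method for multiple integrals. \emph{Pacific Journal of Mathematics}, 11:185--192.

\bibitem[Hwang(1980)]{hwang}
Hwang, C.-R. (1980). Laplace's method revisited: weak convergence of probability measures. \emph{Annals of Probability}, 8:1177--1182.

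\bibitem[Ievlev(2026)]{ievlev}
Ievlev, P. (2026). Laplace asymptotics near stratified minimum sets. arXiv:2608.02626.

\bibitem[Kirwin(2008)]{kirwin}
Kirwin, W.~D. (2008). Higher asymptotics of Laplace's approximation. arXiv:0810.1700.

\bibitem[McSherry and Talwar(2007)]{mcsherry}
McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. In \emph{48th Annual IEEE Symposium on Foundations of Computer Science}, 94--103.

\bibitem[Schucany and Sommers(1977)]{schucany}
Schucany, W.~R. and Sommers, J.~P. (1977). Improvement of kernel type density estimators. \emph{Journal of the American Statistical Association}, 72:420--423.

\bibitem[Shao(2010)]{shao}
Shao, X. (2010). A self-normalized approach to confidence interval construction in time series. \emph{Journal of the Royal Statistical Society, Series B}, 72:343--366.

\bibitem[Shao and Zhang(2010)]{shaozhang}
Shao, X. and Zhang, X. (2010). Testing for change points in time series. \emph{Journal of the American Statistical Association}, 105:1228--1240.

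\end{thebibliography}

\end{document}
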